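# How Large Must the Blocks of a Block-Biased Mamba Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathrm{B_2S_6}$ unit of Yu and Erichson divides its channels into $h$ blocks of size $p$, and each block computes its selection from its own slice of the input. On scalar sequences, one such layer is already universal at $p=1$. We determine what the block size buys when the tokens are vectors. With unlimited blocks, and apart from a known constraint at the last token, the approximable functions are exactly the solutions of a system of determinantal differential equations of order $p+1$. For $L$ tokens in $\mathbb R^m$, the layer is universal if and only if $p\ge\min(m,L)$. For Gaussian inputs, we compute the optimal mean-squared error of every target. For a neuron of Hermite degree $k$, it equals the probability that a random word of length $k$ has a decreasing subsequence longer than $p$. In high dimension, this gives a sharp threshold at $p=2\sqrt k$ with a Tracy–Widom window. We also find the exact limiting trade-off between the size of the blocks and the number of distinct slices they read.

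## 1 Introduction

Mamba's S6 unit [2] makes the dynamics of S4D [3] depend on the input, at the cost of sharing most parameters across channels. Yu and Erichson [1] showed that this sharing destroys the universality of a single layer with frozen sampling intervals. Their $\mathrm{B_2S_6}$ unit adds independent blocks and a channel-specific bias. They proved that either addition restores universality on scalar sequences.

Their design has a distinctive feature. The heads of Mamba-2 [4] use selection matrices computed from the whole token, whereas a $\mathrm{B_2S_6}$ block sees only its own $p$ channels. In the ablation of [1], accuracy at fixed width peaks at an intermediate block size, which the authors attribute to a competition between the *quantity* and the *quality* of selection. Their theorems cannot detect this competition, because one channel already sees all of a scalar token. We therefore ask:

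> *Can enough small blocks do the work of a large one, and if not, exactly how much is lost?*

We answer this for the single-layer network of [1] with vector tokens.

- **Universality.** No number of small blocks suffices. Each block size up to $\min(m,L)$ gives a strictly larger class of approximable functions, and S4D sits at the bottom of this hierarchy (see Theorem 1).
- **Approximation Error.** The loss has an exact formula. The worst polynomial of degree $k$ needs blocks of size $k$, but a typical one needs only size about $2\sqrt k$ (see Theorems 3 and 4).
- **Quantity and Quality.** In high dimension, the error on a degree-$k$ neuron falls piecewise linearly with the number of distinct slices, until it reaches a floor set by $p$. A few blocks of any size do little better than S4D (see Theorems 5 and 6).

**Contributions.**

1. We characterize the uniform closure of the $\mathrm{B_2S_6}$ layer for every block size. It follows that the universality of S4D, and of the bias alone, is special to scalar inputs.
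2. We compute optimal approximation errors, with their constants. The lower bounds allow trained, input-dependent sampling intervals and unbounded weights.
3. We turn the quantity–quality heuristic of [1] into an explicit curve and show that random encoders attain it.

Appendix A discusses earlier work and identifies the tools we borrow.

## 2 The single-layer network

Write the input as $U=[u_1,\dots,u_L]\in\mathbb R^{m\times L}$. A linear encoder maps each token to $d=hp$ channels. We split it into $h$ matrices of size $p\times m$, one per block. A block with encoder $W$ receives $z_t=Wu_t$, and we call the row space of $W$ its *receptive field*. Starting from $x_0^{(i)}=0\in\mathbb R^n$, its $i$th channel computes

$$
\begin{aligned}
x_t^{(i)}&=\bar A_t^{(i)}x_{t-1}^{(i)}+A^{-1}(\bar A_t^{(i)}-I)\big(B_{\rm weight}z_t+B^{(i)}_{\rm bias}\big)z_t^{(i)}, & y_t^{(i)}&=z_t^\top Cx_t^{(i)},\\
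\bar A_t^{(i)}&=\exp(\Delta_t^{(i)}A), & \Delta_t^{(i)}&=\operatorname{softplus}(w^\top z_t+b^{(i)}).
\end{aligned}\tag{1}
$$

The matrix $A\in\mathbb R^{n\times n}$ is diagonal with negative entries and is shared by all blocks. Each block has its own $B_{\rm weight}\in\mathbb R^{n\times p}$, $B^{(i)}_{\rm bias}\in\mathbb R^n$, $C\in\mathbb R^{p\times n}$, $w\in\mathbb R^p$ and $b^{(i)}\in\mathbb R$. With the last outputs of all channels collected in $y_L\in\mathbb R^d$, the network is

$$\tilde G(U)=N\sigma(y_L+\theta),\qquad N\in\mathbb R^{1\times d},\quad\theta\in\mathbb R^d.\tag{2}$$

Throughout, $\sigma$ is a fixed Lipschitz, non-polynomial function applied entrywise. For $m=1$, this is the model analyzed in [1].

S6 is the case $h=1$, $B_{\rm bias}=0$. In S4D, each channel instead runs a linear time-invariant system with its own $B$, $C$ and $\Delta$. We call the sampling intervals *frozen* if $w=0$ and all $\Delta_t^{(i)}$ equal one prescribed constant.

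As noted in [1], the readout in (1) forces $\tilde G$ to be constant on $\{u_L=0\}$. We call a family of networks *universal* on a compact domain if it uniformly approximates every continuous function that is constant on this set.

## 3 Small blocks are not universal approximators

Here is the simplest instance of the obstruction. Suppose $p<\min(m,L)$, and let $G$ be the leading $(p+1)\times(p+1)$ minor of $U$. Every encoder $W\in\mathbb R^{p\times m}$ annihilates some unit vector $v$ supported on the first $p+1$ coordinates. The reflection $U\mapsto(I-2vv^\top)U$ preserves $WU$ and negates $G$. For standard Gaussian inputs, $G$ is therefore orthogonal to every neuron in (2), and no network predicts it better than the zero function does.

To describe all obstructions, consider the system

$$\det\Big(\frac{\partial}{\partial u_t^{(i)}}\Big)_{i\in I,\ t\in J}\,G=0\qquad\text{for all }I\subseteq[m],\ J\subseteq[L]\text{ with }|I|=|J|=p+1.\tag{$\Omega_p$}$$

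A continuous function *solves* $(\Omega_p)$ if these equations hold as distributions in the interior of its domain.

**Theorem 1.** *The block size determines what a single layer can approximate. More precisely, let $K\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $G:K^L\to\mathbb R$ be continuous.*

1. *If $G$ is a uniform limit of $\mathrm{B_2S_6}$ networks of block size $p$, with arbitrary $h$ and $n$, then $G$ solves $(\Omega_p)$ and is constant on $\{u_L=0\}$.*
2. *Conversely, every such $G$ is a uniform limit of networks of block size $p$ with $n=L$, frozen sampling intervals, and any prescribed $A$ with distinct diagonal entries.*
3. *$G$ is a uniform limit of S4D networks if and only if it solves $(\Omega_1)$.*

*In particular, block size $p$ is universal if and only if $p\ge\min(m,L)$.*

The system treats features and positions symmetrically. A block sees $p$ features of all tokens, yet a collection of blocks can also approximate functions of *all* features of any $p$ tokens, however large $m$ is.

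The proof that $(\Omega_p)$ is necessary uses only that each neuron is a continuous function of $WU$. The obstruction thus survives complex parameters, encoder biases, depthwise convolutions, and further layers that do not mix the blocks. Similar reasoning shows that large blocks help only if the rest of the unit can use them.

**Theorem 2.** *The bias alone is not universal on vector tokens, and neither is a unit with a small state. That is, even with $h$ and $p$ unrestricted, each family below fails to be universal on $K^L$ when $\min(m,L-1)>q$:*

1. *networks with $B_{\rm weight}=0$ and frozen sampling intervals, where $q=1$;*
2. *networks with $B_{\rm weight}=0$, where $q=2$;*
3. *networks with state dimension $n$, where $q=n+2$.*

For $m\ge L$, the least state dimension that permits universality therefore lies between $L-3$ and $L$.

## 4 Decreasing subsequences give the exact error

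From now on, $U$ has independent standard Gaussian entries. For a square-integrable target $G$, set

$$\mathcal E_p(G)=\inf\,\mathbb E\,|G(U)-\tilde G(U)|^2,$$

where the infimum runs over all networks of block size $p$, with arbitrary $h$ and $n$.

The degree-$k$ part of the Hermite expansion of $G$ is a tensor with $k$ feature indices and $k$ position indices. We view it as an $m^k\times L^k$ matrix $G_k$, normalized so that $\mathbb E G^2=\sum_k\|G_k\|_F^2$. For a partition $\lambda\vdash k$, let $\ell(\lambda)$ be its number of rows. Let $P_\lambda$ be the orthogonal projection of $(\mathbb R^m)^{\otimes k}$ onto its $\lambda$-isotypic component under permutations of the factors.

Our main example is a single fully connected neuron,

$$G(U)=g(\langle\Theta,U\rangle),\qquad\|\Theta\|_F=1,\qquad g=\sum_{k\ge0}\hat g_kH_k,\tag{3}$$

where the $H_k$ are the orthonormal Hermite polynomials. The eigenvalues of $\Theta\Theta^\top$ form a probability distribution on $[m]$. Draw $k$ independent letters from it, and let $\mathrm{LDS}_k(\Theta)$ be the length of the longest strictly decreasing subsequence of the resulting word.

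**Theorem 3.** *Blocks of size $p$ miss exactly the symmetry types with more than $p$ rows. That is, for every square-integrable $G$,*

$$\mathcal E_p(G)=\sum_{k>p}\ \sum_{\lambda\vdash k,\ \ell(\lambda)>p}\|P_\lambda G_k\|_F^2.\tag{4}$$

*For the neuron (3), this becomes*

$$\mathcal E_p(G)=\sum_{k>p}\hat g_k^2\;\mathbb P\big(\mathrm{LDS}_k(\Theta)>p\big).\tag{5}$$

*The infimum is unchanged if $n=L$ and the sampling intervals are frozen. The optimal error of S4D networks is $\mathcal E_1(G)$.*

By (4), block size $k$ suffices for every polynomial of degree $k$, and the determinant shows that nothing smaller does. Most targets are much easier. Let $\mathrm{LIS}_k$ be the length of the longest increasing subsequence of a uniform permutation of $[k]$. Let $\mathcal E_p^*(g)$ be the supremum of $\mathcal E_p(G)$ over all $m$, $L$ and $\Theta$ in (3).

**Theorem 4.** *Degree $k$ typically requires block size $2\sqrt k$. More precisely:*

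1. *We have $\mathcal E_p^*(g)=\sum_k\hat g_k^2\,\mathbb P(\mathrm{LIS}_k>p)$. Moreover, $\mathcal E_p(G)\to\mathcal E_p^*(g)$ whenever the spectral norm $\|\Theta\|_2$ tends to zero.*
2. *If $G$ is uniformly distributed among unit-norm functions of pure Hermite degree $k$, then the mean of $\mathcal E_p(G)$ tends to $\mathbb P(\mathrm{LIS}_k>p)$ as $m,L\to\infty$.*
3. *If $p=\lfloor2\sqrt k+xk^{1/6}\rfloor$ with $x$ fixed, then $\mathcal E_p^*(H_k)\to1-F_2(x)$ as $k\to\infty$, where $F_2$ is the GUE Tracy–Widom distribution function.*
4. *If $\sum_{k>x}\hat g_k^2\sim cx^{-\alpha}$ as $x\to\infty$, with $c,\alpha>0$, then $\mathcal E_p^*(g)\sim c\,(4/p^2)^\alpha$ as $p\to\infty$. In particular,*

$$\mathcal E_p^*(\mathrm{ReLU})\sim\tfrac23\big(\tfrac2\pi\big)^{3/2}p^{-3},\qquad\mathcal E_p^*(\operatorname{sign})\sim2\big(\tfrac2\pi\big)^{3/2}p^{-1}.$$

Table 1 shows how much the first few increases in block size matter. An arbitrarily wide S4D layer explains only the fraction $1/k!$ of a high-dimensional degree-$k$ neuron. Blocks of size two multiply this fraction by the $k$th Catalan number.

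| Degree | S4D or $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| 2 | 1/2 | 1 | 1 | 1 |
| 3 | 1/6 | 5/6 | 1 | 1 |
| 4 | 1/24 | 14/24 | 23/24 | 1 |
| 5 | 1/120 | 42/120 | 103/120 | 119/120 |
| 6 | 1/720 | 132/720 | 513/720 | 694/720 |

*Table 1: Exact values of the explained variance $1-\mathcal E_p^*(H_k)$.*

## 5 Quantity and quality are both needed

We measure quantity by the number of distinct receptive fields. Let $\mathcal E_{p,r}(G)$ be the optimal error among networks of block size $p$ with at most $r$ of them. Several blocks may share a receptive field, so every lower bound on $\mathcal E_{p,r}$ applies in particular to networks with $h=r$ blocks.

Let $f^\lambda$ be the number of standard Young tableaux of shape $\lambda\vdash k$. With $(i,j)$ denoting the cell in row $i$ and column $j$, put

$$D_\lambda(q)=\frac{f^\lambda}{k!}\prod_{(i,j)\in\lambda}(q+j-i).$$

For a positive integer $q$, this vanishes exactly when $\ell(\lambda)>q$.

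**Theorem 5.** *For an isotropic neuron, the trade-off is explicit and random encoders are optimal. More precisely, let $p\le m\le L$ and $r\ge1$, and let $G$ be given by (3) with $\Theta\Theta^\top=I/m$. Then*

$$0\le\mathcal E_{p,r}(G)-\sum_{k\ge1}\frac{\hat g_k^2}{m^k}\sum_{\lambda\vdash k}f^\lambda\big(D_\lambda(m)-rD_\lambda(p)\big)_+\le\frac12\sum_{k\ge1}\hat g_k^2\Big(\frac{p^2}{m}\Big)^k.\tag{6}$$

*For almost every choice of $r$ encoders, the infimum over networks using only these encoders equals $\mathcal E_{p,r}(G)$. If $g=H_k$, with $k\ge1$ and $p$ fixed, and $m\to\infty$ with $r/m^k\to\beta$, then*

$$\mathcal E_{p,r}(G)\longrightarrow\sum_{\lambda\vdash k}\frac{(f^\lambda)^2}{k!}\Big(1-\beta\prod_{(i,j)\in\lambda}(p+j-i)\Big)_+.\tag{7}$$

For example, the limiting error on a cubic neuron is

$$\tfrac16\big(1-\beta p(p+1)(p+2)\big)_++\tfrac23\big(1-\beta p(p^2-1)\big)_++\tfrac16\big(1-\beta p(p-1)(p-2)\big)_+.$$

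When $p$ is large, the three slopes nearly agree, and the error depends mainly on $r(p/m)^3$. In that regime quantity and quality are interchangeable. As $p$ shrinks, the slopes vanish one after another, and the corresponding parts of the target become unreachable.

Our last result goes in the opposite direction. Define the feature covariance of the gradient by $\Sigma_G=\sum_t\mathbb E[\nabla_{u_t}G\,\nabla_{u_t}G^\top]\in\mathbb R^{m\times m}$.

**Theorem 6.** *A few blocks of any size gain little over S4D. That is, if $G$ and its weak gradient are square-integrable, then every $\mathrm{B_2S_6}$ network with $h$ blocks and state dimension $n$ satisfies*

$$\mathbb E|G-\tilde G|^2\ge\mathcal E_1(G)-h(2n+1)\|\Sigma_G\|_2.$$

For an illustration, take $L=2$, $m$ even, and

$$G=m^{-1/2}\sum_{i=1}^{m/2}\big(u_1^{(2i-1)}u_2^{(2i)}-u_1^{(2i)}u_2^{(2i-1)}\big).$$

This target has unit variance and $\Sigma_G=2I/m$. The optimal S4D error is $1$, by the reflection argument of Section 3. An S6 layer has error at least $1-(4n+2)/m$, at any width and with trained sampling intervals. In contrast, $\mathrm{B_2S_6}$ with $p=n=2$ reaches any accuracy.

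## 6 Conclusion

The block size of $\mathrm{B_2S_6}$ controls how antisymmetric a feature interaction the layer can express, and additional blocks cannot substitute for it. We determined the resulting function class, the exact Gaussian error, and the trade-off with the number of receptive fields.

Like the approximation theorems of [1], our results concern one layer whose activation precedes channel mixing. A dense mixing layer before the activation removes the block-size obstruction, and we do not claim to predict the accuracy of deep trained models. Our upper bounds use $n=L$ and do not limit how many blocks share a receptive field. The exact error for $n\ll L$ remains open.

## A Related works

**Universality of State Space Models.** The closest work is [1], whose approximation theorems treat scalar tokens and frozen sampling intervals. The results of [5, 6] use several layers or an MLP that mixes the recurrent states, so no block-size restriction arises. The closure of diagonal selective recurrences with a linear readout is described in [7], and [8] separates S6 from S4D through their temporal basis functions. Recent studies of heads address associative recall [9] and the rank of a head's retrieval operator [10]. We know of no earlier description of the closure, or of the optimal error, as a function of block size.

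**Rank Versus Number of Heads.** Amsel, Yehudai and Bruna [11] prove that low-rank attention needs very many heads to approximate a nearest-neighbor target. Their argument counts the harmonics available to one head, and our lower bound in (6) is a count of the same kind. Their architecture is different, and their upper and lower bounds have different exponents. Here the limiting error curve is exact, and it can stay positive with infinitely many blocks.

**Ridge Functions.** By the Vostrecov–Kreines theorem and its extension in [12], ridge functions are dense exactly when no nonzero homogeneous polynomial vanishes on their directions. Lemma 1 is a differential form of this principle for low-rank directions. The system $(\Omega_1)$ consists of John's ultrahyperbolic equations [13]. The step specific to $\mathrm{B_2S_6}$ is Lemma 2, which shows that selective channels recover *every* function of a receptive field.

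**Schur–Weyl Methods.** The probability $\mathbb P(\mathrm{LDS}_k\le p)$ is the acceptance probability of the quantum rank test of O'Donnell and Wright [14]. Its interpretation as a projection onto powers of low-rank tensors is discussed in [15]. Theorem 3 carries this identity to neural approximation through the Hermite expansion. The constant in $2\sqrt k$ is due to Logan–Shepp and Vershik–Kerov, and the fluctuation law is from [16]. Lemma 4 adapts the stationarity argument of Blomenhofer and Casarotti [17], which builds on work of Ådlandsvik.

## B Proofs of the universality results

We use three published results.

- **Malgrange's approximation theorem** [18, Section 7.6]. On a convex open set, every smooth solution of a system $Q_j(\partial)G=0$ with constant coefficients is a locally uniform limit of linear combinations of exponential-polynomial solutions.
- **The second fundamental theorem of invariant theory** [19, Chapter 11]. A polynomial vanishing on all matrices of rank at most $p$ lies in the ideal generated by the minors of order $p+1$. The real case follows from the complex one by writing these matrices as $W^\top V$.
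- **Hornik's theorem** [20, Theorem 5]. Let $\tau$ be continuous, bounded and nonconstant. A finite signed measure $\nu$ on $\mathbb R^q$ with $\int\tau(a^\top x+\theta)\,d\nu(x)=0$ for all $a$ and $\theta$ is zero.

**Lemma 1.** *Let $\nu$ be a finite signed measure on $K^L$ whose Fourier transform vanishes on all real matrices of rank at most $p$. Then $\int G\,d\nu=0$ for every continuous solution $G$ of $(\Omega_p)$ on $K^L$.*

*Proof.* We first reduce to homogeneous polynomials. Fix an interior point $U_0$ of $K^L$. For $0<s<1$, the function $G(U_0+s(U-U_0))$ solves $(\Omega_p)$ on a convex open neighborhood of $K^L$. It converges uniformly to $G$ on $K^L$ as $s\to1$. By mollification and Malgrange's theorem, $G$ is then a uniform limit of entire solutions. The operators are real and homogeneous, so the real and imaginary parts of each homogeneous Taylor component are again solutions. We may therefore assume that $G$ is a real form of degree $k$.

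Equip such forms with the inner product $[Q,R]=Q(\partial)R$. Let $X$ be the span of the powers $\langle\Xi,\cdot\rangle^k$ with $\operatorname{rank}\Xi\le p$. Since $[Q,\langle\Xi,\cdot\rangle^k]=k!\,Q(\Xi)$, every $Q\in X^\perp$ vanishes on these matrices. It thus lies in the ideal of minors, which gives $[Q,G]=0$. Hence $G\in X$. Finally, differentiating $\hat\nu(s\Xi)=0$ at $s=0$ shows that $\nu$ annihilates $X$. ∎

Fix $n=L$, a frozen interval $\Delta$, and $A=\operatorname{diag}(a_1,\dots,a_L)$ with distinct entries. Call the networks of block size $p$ with these choices *basic*. They form a vector space, since blocks can be concatenated.

**Lemma 2.** *Let $\nu$ be a finite signed measure on $\mathbb R^{m\times L}$, and let $\nu'$ be its restriction to $\{u_L\ne0\}$. Let $W\in\mathbb R^{p\times m}$ have first row $\mu^\top$, and assume that*

$$|\nu|\big(\{u_t\ne0,\ \mu^\top u_t=0\}\big)=0\qquad\text{for }1\le t\le L.\tag{8}$$

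*Suppose that $\nu$ annihilates every bounded basic network whose blocks all have encoder $W$. Then $\nu(\{u_L=0\})=0$, and the image $W_*\nu'$ of $\nu'$ under $U\mapsto WU$ is zero.*

*Proof.* Let $C$ have ones in its first row and zeros elsewhere. Unrolling (1) gives

$$y_L^{(1)}=z_L^{(1)}\sum_{t=1}^Lz_t^{(1)}\sum_{l=1}^LR_{tl}\big(B^{(1)}_{\rm bias}+B_{\rm weight}z_t\big)_l,\qquad R_{tl}=e^{(L-t)\Delta a_l}\,\frac{e^{\Delta a_l}-1}{a_l}.$$

The matrix $R$ is a Vandermonde matrix with distinct nodes and nonzero column scalings, so it is invertible. Therefore $y_L^{(1)}$ can be any linear functional of

$$\Phi(U)=\Big(z_L^{(1)}z_t^{(1)}\,(1,z_t)\Big)_{t=1}^L\in(\mathbb R\times\mathbb R^p)^L.$$

Since $\sigma$ is continuous and not affine, some difference $\tau=\sigma(\cdot+\delta)-\sigma$ is nonconstant. It is bounded because $\sigma$ is Lipschitz. Two blocks realize $\tau(\langle a,\Phi(U)\rangle+\theta)$ for any $a$ and $\theta$, so Hornik's theorem gives $\Phi_*\nu=0$.

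Define a Borel map $\Psi$ on each of the $L$ factors by sending $(c,v)$ to $v/c$ if $c\ne0$, and to $0$ otherwise. Outside the null sets in (8), $z_t^{(1)}=0$ implies $u_t=0$. There, $\Psi(\Phi(U))$ equals $WU$ if $u_L\ne0$ and equals $0$ if $u_L=0$. It follows that

$$0=\Psi_*\Phi_*\nu=W_*\nu'+\nu(\{u_L=0\})\,\delta_0.$$

By (8), $W_*\nu'$ has no atom at the origin. Both terms therefore vanish. ∎

### B.1 Proof of Theorem 1

**Proof of Part 1.** Each neuron has the form $f(WU)$ with $f$ continuous. By the Stone–Weierstrass theorem, it is a uniform limit on $K^L$ of linear combinations of functions $e^{\langle W^\top V,U\rangle}$ with $V\in\mathbb R^{p\times L}$. An operator in $(\Omega_p)$ multiplies such a function by a minor of $W^\top V$ of order $p+1$, which is zero. The equations pass to sums and uniform limits. Constancy on $\{u_L=0\}$ also passes to limits.

**Proof of Part 2.** By the Hahn–Banach theorem, it suffices to show that $\int G\,d\nu=0$ for every finite signed measure $\nu$ on $K^L$ that annihilates the basic networks. For each $u\ne0$, the set $\{\mu:\mu^\top u=0\}$ is Lebesgue null. Fubini's theorem therefore gives (8) for almost every $W$.

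By Lemma 2, $\nu(\{u_L=0\})=0$, and $\widehat{\nu'}(W^\top V)=0$ for almost every $W$ and all $V$. By continuity, $\widehat{\nu'}$ vanishes on all matrices of rank at most $p$. Lemma 1 gives $\int G\,d\nu'=0$. The integral over $\{u_L=0\}$ also vanishes, because $G$ is constant there.

**Proof of Part 3.** An S4D channel with encoder row $\mu^\top$ computes a linear functional of $\mu^\top U$, so necessity follows as in Part 1. Since $R$ is invertible, every such functional occurs. If $\nu$ annihilates the resulting bounded networks, Hornik's theorem shows that its image under $U\mapsto\mu^\top U$ vanishes for every $\mu$. Lemma 1 with $p=1$ and the Hahn–Banach theorem give sufficiency.

For the last assertion, note that $(\Omega_p)$ is empty when $p\ge\min(m,L)$. Otherwise, let $Q$ be a minor of order $p+1$ that uses the last column. It vanishes on $\{u_L=0\}$, but $Q(\partial)Q=(p+1)!\ne0$. ∎

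### B.2 Proof of Theorem 2

For $t<L$, the $i$th channel of a block depends on $u_t$ only through $z_t^{(i)}$, $w^\top z_t$ and $B_{\rm weight}z_t$. In each of the three cases, a neuron therefore has the form $f(W'u_1,\dots,W'u_{L-1},u_L)$ with $W'\in\mathbb R^{q\times m}$. It is a uniform limit of combinations of exponentials $e^{\langle\Xi,U\rangle}$ in which the first $L-1$ columns of $\Xi$ have rank at most $q$.

Let $Q$ be the leading minor of order $q+1$, which does not involve $u_L$. Then $Q(\partial)$ annihilates every uniform limit of networks. The target $u_L^{(1)}Q(U)$ vanishes on $\{u_L=0\}$, but $Q(\partial)$ maps it to $(q+1)!\,u_L^{(1)}\not\equiv0$. ∎

## C Proofs of the error formulas

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m\times L}$. Let $S$ be the orthogonal projection on $(\mathbb R^m)^{\otimes k}\otimes(\mathbb R^L)^{\otimes k}$ that averages over simultaneous permutations of the two groups of factors. We use the following standard facts.

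- **Hermite expansion** [21]. The map $G\mapsto(G_k)_{k\ge0}$ is an isometry from $L^2(\gamma)$ onto the direct sum of the ranges of $S$. For the neuron (3), $G_k=\hat g_k\Theta^{\otimes k}$. A function depends only on the projections of the tokens onto a subspace $F$ if and only if $G_k\in S(F^{\otimes k}\otimes(\mathbb R^L)^{\otimes k})$ for all $k$.
- **Schur–Weyl duality** [19, Chapter 9]. For subspaces $F\subseteq\mathbb R^m$, there are isotypic decompositions $F^{\otimes k}=\bigoplus_{\lambda\vdash k}V_\lambda(F)\otimes\mathbb R^{f^\lambda}$, compatible with linear maps, with $\dim V_\lambda(F)=D_\lambda(\dim F)$. Each nonzero $V_\lambda(\mathbb R^m)$ is an irreducible polynomial representation of $GL_m(\mathbb R)$. Also, $\operatorname{tr}(P_\lambda\rho^{\otimes k})=f^\lambda s_\lambda(\rho)$, where $s_\lambda(\rho)$ is the Schur polynomial of the eigenvalues of $\rho$.
- **The RSK correspondence** [22, Chapter 7]. A word of $k$ independent letters, drawn from the eigenvalues of a positive semidefinite $\rho$ of trace one, has shape $\lambda$ with probability $f^\lambda s_\lambda(\rho)$. The number of rows is the length of its longest strictly decreasing subsequence.

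For a family $\mathcal F$ of subspaces of $\mathbb R^m$, let $\mathcal H(\mathcal F)$ be the closed span in $L^2(\gamma)$ of the functions that depend only on the projections of the tokens onto one $F\in\mathcal F$. Let $\Pi_k$ be the orthogonal projection onto $Z_k=\sum_{F\in\mathcal F}F^{\otimes k}$.

**Lemma 3.** *For every $G\in L^2(\gamma)$,*

$$\operatorname{dist}(G,\mathcal H(\mathcal F))^2=\sum_k\|(I-\Pi_k)G_k\|_F^2.\tag{9}$$

*If the members of $\mathcal F$ are nonzero and have dimension at most $p$, then the basic networks with receptive fields in $\mathcal F$ are dense in $\mathcal H(\mathcal F)$.*

*Proof.* The space $\mathcal H(\mathcal F)$ is the orthogonal sum of its Hermite components, and its $k$th component is $S(Z_k\otimes(\mathbb R^L)^{\otimes k})$. Since $Z_k$ is invariant under permutations, $S$ commutes with $\Pi_k\otimes I$. Their product is the orthogonal projection onto this component. As $SG_k=G_k$, we obtain (9).

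Every neuron in (2) grows at most cubically, so the networks in question lie in $\mathcal H(\mathcal F)$. Suppose that $\varphi\in\mathcal H(\mathcal F)$ is orthogonal to all of them. Given $F\in\mathcal F$, choose $W$ with row space $F$ and nonzero first row. The measure $\nu=\varphi\gamma$ satisfies (8) and equals $\nu'$. Lemma 2 gives $\mathbb E[\varphi\mid WU]=0$. Hence $\varphi$ is orthogonal to $\mathcal H(\mathcal F)$, and $\varphi=0$. ∎

For the neuron (3), the right side of (9) equals

$$\sum_k\hat g_k^2\Big(1-\operatorname{tr}\big(\Pi_k(\Theta\Theta^\top)^{\otimes k}\big)\Big).\tag{10}$$

### C.1 Proof of Theorem 3

Let $\mathcal F$ consist of all subspaces of dimension $\min(p,m)$. Every network of block size $p$ belongs to $\mathcal H(\mathcal F)$, and the basic ones are dense in it. Thus $\mathcal E_p(G)$ is given by (9).

Fix $\lambda$ with $\ell(\lambda)\le m$. The subspace $\sum_{F\in\mathcal F}V_\lambda(F)$ is invariant under $GL_m(\mathbb R)$, and it is nonzero exactly when $\ell(\lambda)\le p$. In that case, irreducibility makes it all of $V_\lambda(\mathbb R^m)$. Therefore

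$$\Pi_k=\sum_{\ell(\lambda)\le p}P_\lambda,$$

which proves (4). Substituting into (10) and applying RSK proves (5).

Finally, S4D networks lie in $\mathcal H(\mathcal F)$ for $p=1$. They are dense there, by the use of Hornik's theorem in Part 3 of Theorem 1 applied to $\nu=\varphi\gamma$. ∎

### C.2 Proof of Theorem 4

**Proof of Part 1.** Generate the word by applying the nondecreasing quantile function of the letter distribution to independent uniform variables $X_1,\dots,X_k$. The longest decreasing subsequence of $X$ has the law of $\mathrm{LIS}_k$. Its length is at least $\mathrm{LDS}_k(\Theta)$, with equality when all letters differ. Two given letters agree with probability at most $\|\Theta\|_2^2$. Hence

$$0\le\mathbb P(\mathrm{LIS}_k>p)-\mathbb P(\mathrm{LDS}_k(\Theta)>p)\le\tbinom k2\|\Theta\|_2^2.\tag{11}$$

Both claims follow from (5) and dominated convergence, since $\Theta=I_m/\sqrt m$ has spectral norm tending to zero.

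**Proof of Part 2.** The mean explained variance is $\operatorname{tr}((\Pi_k\otimes I)S)/\operatorname{tr}S$. Expand $k!\,S$ as a sum over permutations. The identity contributes $L^k\operatorname{tr}\Pi_k$ to the numerator and $L^km^k$ to the denominator. Every other permutation contributes at most $L^{k-1}m^k$ in absolute value to each. The ratio is therefore $m^{-k}\operatorname{tr}\Pi_k+O_k(1/L)$. By RSK and (11) for uniform letters, $m^{-k}\operatorname{tr}\Pi_k=\mathbb P(\mathrm{LIS}_k\le p)+O_k(1/m)$.

**Proof of Part 3.** The theorem of [16] states that $\mathbb P(\mathrm{LIS}_k\le2\sqrt k+xk^{1/6})\to F_2(x)$ for every $x$. Combine it with Part 1.

**Proof of Part 4.** Put $T(x)=\sum_{k>x}\hat g_k^2$ and $q_k=\mathbb P(\mathrm{LIS}_k>p)$. The sequence $q_k$ is nondecreasing. For $k\le p^2/16$, a union bound gives

$$q_k\le\binom k{p+1}\frac1{(p+1)!}\le\Big(\frac{e^2k}{(p+1)^2}\Big)^{p+1}\le2^{-p}.$$

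Fix $0<\delta<1/2$ and set $k_\pm=\lfloor(1\pm\delta)p^2/4\rfloor$. Since $\mathrm{LIS}_k/\sqrt k\to2$ in probability, $q_{k_-}\to0$ and $q_{k_+}\to1$ as $p\to\infty$. Moreover,

$$q_{k_+}T(k_+)\le\mathcal E_p^*(g)\le2^{-p}\sum_k\hat g_k^2+q_{k_-}T(p^2/16)+T(k_-).$$

Divide by $c(4/p^2)^\alpha$, let $p\to\infty$, and then let $\delta\to0$.

For the examples, write $c_j=4^{-j}\binom{2j}j\sim(\pi j)^{-1/2}$. By Gaussian integration by parts, the nonzero coefficients of the sign function satisfy $\hat g_{2j+1}^2=2c_j/(\pi(2j+1))$. Those of ReLU beyond degree one satisfy $\hat g_{2j+2}^2=c_j/(2\pi(2j+1)(2j+2))$. The respective tails are $T(x)\sim(2/\pi)^{3/2}x^{-1/2}$ and $T(x)\sim\frac1{12}(2/\pi)^{3/2}x^{-3/2}$, which give the stated constants. ∎

## D Proofs of the trade-off results

The main point is that generic receptive fields contribute independent directions until a symmetry type is almost exhausted.

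**Lemma 4.** *Let $V$ be an irreducible real polynomial representation of $GL_m(\mathbb R)$ of dimension $D$, and let $T\subseteq V$ have dimension $a$. The dimension of $\xi_1T+\dots+\xi_rT$ attains its maximum $v_r$ for almost every $(\xi_1,\dots,\xi_r)\in GL_m(\mathbb R)^r$, and*

$$(D-ra)_+\le D-v_r\le(D-ra)_++\tbinom a2.$$

*Proof.* The dimension is the rank of a matrix with polynomial entries, so it is maximal almost everywhere. The left inequality and the case $a=0$ are immediate. Assume $a\ge1$, and put $v_0=0$ and $\delta_s=v_{s+1}-v_s$.

Call a tuple *general* if, for every $s$, any $s$ of its translates of $T$ span a space of dimension $v_s$. Almost every tuple is general. For a general tuple and an index set $I$ of size $s$ not containing $0$, the space

$$Y_I=\xi_0T\cap\sum_{i\in I}\xi_iT$$

has dimension $a-\delta_s$. In particular, $a=\delta_0\ge\delta_1\ge\cdots$.

We claim that $\delta_s=\delta_{s+1}<a$ implies $v_s=D$. Here $s\ge1$. Take a general tuple $(\xi_0,\dots,\xi_{2s})$. If $I\subset[2s]$ has size $s$, then adding one index does not change the dimension of $Y_I$, and so does not change $Y_I$. Exchanging one index at a time gives

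$$Y_{\{1,\dots,s\}}=Y_{\{s+1,\dots,2s\}}\ne0.$$

By Fubini's theorem, we may fix $\xi_0,\dots,\xi_s$ so that this holds for almost every choice of the remaining matrices. Thus a fixed nonzero subspace $Y$ lies in $\eta_1T+\dots+\eta_sT$ for almost every $\eta$. For fixed $\zeta\in GL_m(\mathbb R)$, the substitution $\eta_i\mapsto\zeta^{-1}\eta_i$ preserves null sets, so the same holds for $\zeta Y$. By irreducibility, finitely many such translates span $V$. This proves the claim.

If $v_r=ra$, the right inequality is clear. Otherwise, let $s<r$ be the first index with $\delta_s<a$. By the claim, the positive terms among $\delta_s,\delta_{s+1},\dots$ strictly decrease, and $v_j$ eventually equals $D$. Therefore

$$D-v_r\le\sum_{j\ge s}\delta_j\le(a-1)+(a-2)+\dots+1=\tbinom a2.\qquad∎$$

### D.1 Proof of Theorem 5

Enlarging a receptive field enlarges $\mathcal H(\mathcal F)$, so we may assume that $F_1,\dots,F_r$ all have dimension $p$. By Lemma 3, (10) and Schur–Weyl duality, the optimal error with these fields is

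$$\sum_{k\ge1}\hat g_k^2\Big(1-\frac{\dim Z_k}{m^k}\Big)=\sum_{k\ge1}\frac{\hat g_k^2}{m^k}\sum_{\lambda\vdash k}f^\lambda\Big(D_\lambda(m)-\dim\sum_{i=1}^rV_\lambda(F_i)\Big).$$

Write $F_i=\xi_i\mathbb R^p$, so that $V_\lambda(F_i)=\xi_iV_\lambda(\mathbb R^p)$. Apply Lemma 4 to each nonzero $V=V_\lambda(\mathbb R^m)$, with $T=V_\lambda(\mathbb R^p)$. There are countably many partitions, so almost every tuple maximizes all the dimensions simultaneously. Taking the first $p$ columns of $\xi_i$ as the rows of the $i$th encoder proves that almost every choice of encoders is optimal.

Since $\sum_{\lambda\vdash k}f^\lambda D_\lambda(p)=p^k$, we have

$$\sum_{\lambda\vdash k}f^\lambda\binom{D_\lambda(p)}2\le\frac{p^{2k}}2.$$

The two bounds of Lemma 4 now give (6). Finally, (7) follows from $D_\lambda(m)/m^k\to f^\lambda/k!$. ∎

### D.2 Proof of Theorem 6

Let $F_0\subseteq\mathbb R^m$ be spanned by the rows of $B_{\rm weight}W$, $C^\top W$ and $w^\top W$, taken over all blocks. Then $\dim F_0\le h(2n+1)$. Each channel reads the tokens only through $F_0$ and its own encoder row. Hence $\tilde G\in\mathcal H(\mathcal F)$ for $\mathcal F=\{F_0+\mathbb R\mu:\mu\in\mathbb R^m\}$.

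Let $Q$ be the orthogonal projection onto $F_0^\perp$. The operator $Q^{\otimes k}$ maps $(F_0+\mathbb R\mu)^{\otimes k}$ into the span of $(Q\mu)^{\otimes k}$, which is symmetric. It also commutes with $P_{(k)}$, the projection onto symmetric tensors. Thus $(I-P_{(k)})Q^{\otimes k}$ is an orthogonal projection that annihilates $Z_k$, and

$$I-\Pi_k\succeq(I-P_{(k)})Q^{\otimes k}\succeq(I-P_{(k)})-(I-Q^{\otimes k}).$$

Evaluate these quadratic forms on $G_k$ and sum over $k$. By (9) and (4),

$$\mathbb E|G-\tilde G|^2\ge\mathcal E_1(G)-\mathbb E\big|G-\mathbb E[G\mid QU]\big|^2.$$

The Gaussian Poincaré inequality, applied conditionally on $QU$, bounds the last expectation by

$$\sum_t\mathbb E\|(I-Q)\nabla_{u_t}G\|^2=\operatorname{tr}\big((I-Q)\Sigma_G\big)\le h(2n+1)\|\Sigma_G\|_2.\qquad∎$$
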